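# Schatten-Norm Angle Conditions, the $P_2$-Property, and the GUS-Property in Semidefinite Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

Parthasarathy, Sampangi Raman, and Sriparna (2002) proved that a linear transformation $L$ on the real symmetric $n\times n$ matrices has the $P_2$-property if it is strongly monotone, that is, if the Euclidean angle between $X$ and $L(X)$ is acute for every $X\ne0$. We extend this theorem to angles measured in the Schatten $p$-norms, $1<p<\infty$. The $P_2$- and GUS-properties hold provided that, for each $X\neq0$, there is a $p$ for which the cosine of this angle exceeds $\max\{|\cos(\pi/p)|,\,2-p\}$. For $p\ge2$ this means that the angle is less than $\pi/p$, and $p=2$ gives the earlier theorem. Every other $p$ admits nonmonotone transformations when $n$ is large. For $1<p\le3/2$ and for $p\ge2$, our threshold is the best one independent of $n$. For $3/2<p<2$ we determine the best such threshold only up to a factor $4/3$.

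*Key words.* Semidefinite linear complementarity problem, strong monotonicity, $P_2$-property, GUS-property, Schatten norm.

## 1. Introduction

Write $S^n$ for the real symmetric matrices of order $n$, with $\langle X,Y\rangle=\operatorname{tr}(XY)$. For a linear $L:S^n\to S^n$ and $Q\in S^n$, the semidefinite linear complementarity problem SDLCP$(L,Q)$ asks for $X$ with
$$X\succeq0,\qquad Y=L(X)+Q\succeq0,\qquad\langle X,Y\rangle=0.$$

Gowda and Song (2000) introduced the $P_2$-property, a noncommutative form of the P-matrix condition that guarantees a unique solution for every $Q$. Answering one of their questions, Parthasarathy et al. (2002, Theorem 4) derived it from strong monotonicity.

Gowda et al. (2003) then characterized the symmetric version of $P_2$ (see Definition 1) through principal subtransformations. They showed that it reduces to strong monotonicity for self-adjoint $L$, and to unique solvability for $L(X)=AXA^T$. Gowda and Sznajder (2006) studied the corresponding properties in Euclidean Jordan algebras. Chen and Qi (2006) obtained unique solvability and local Lipschitz continuity from a Cartesian P-property.

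Here we weaken the hypothesis of Parthasarathy et al. Strong monotonicity bounds a Euclidean angle, and every Schatten norm has an angle of its own, in the sense of Lumer (1961) and Gustafson (1968). We ask how large this angle may be if the $P_2$-property is to follow in all dimensions. Theorems 3 and 4 show that the answer is $\pi/p$ for $p\ge2$ and $\pi-\pi/p$ for $1<p\le3/2$. They give upper and lower bounds for the remaining exponents. Corollary 1 adds a Lipschitz estimate for the solution in the $p$-norm.

The constants come from the theory of conjugate functions; see Pichorides (1972), Essén (1984), Verbitsky (1984), and Hollenbeck and Verbitsky (2000). For matrices, Neuwirth and Ricard (2011) treated special exponents. Long (2026) proved sharp noncommutative Hilbert and Riesz inequalities, including the value $1/\sin(\pi/p)$ for the norm of triangular truncation. We do not use these results. Our auxiliary Proposition 1, a matrix form of the Essén–Verbitsky inequalities, is of the same kind, and we claim no priority for it. Its proof uses the measure of Heinävaara (2025), which Xu and Zhang (2026) also used to transfer scalar inequalities to Schatten norms. The inequality that the complementarity problem requires is Proposition 2.

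### 1.1. Preliminaries

We use the following notation for complex square matrices.

(1) $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$ are the singular values of $A$, and $\|A\|_p=(\sum_i\sigma_i(A)^p)^{1/p}$.

(2) $\operatorname{Re}A=(A+A^*)/2$ and $A_\varphi=\operatorname{Re}(e^{-i\varphi}A)$, also when $A$ is a scalar. The mean over $\varphi\in[0,2\pi]$ is denoted by $\operatorname{Av}$.

(3) For $X\in S^n$, the matrix $X^{[p-1]}$ is obtained by applying $t\mapsto|t|^{p-1}\operatorname{sgn}t$ to the eigenvalues of $X$.

Besides Hölder's inequality for Schatten norms and Hadamard's determinant inequality, we need four standard facts. For the first two, see Bhatia (1997) and Araki (1990).

(F1) (Horn) If $\chi$ is continuous and increasing on $[0,\infty)$ and $\chi(e^t)$ is convex, then $\sum_i\chi(\sigma_i(AB))\le\sum_i\chi(\sigma_i(A)\sigma_i(B))$.

(F2) (Araki–Lieb–Thirring) If $A,B\succeq0$ and $0<r\le1$, then $\operatorname{tr}(A^{1/2}BA^{1/2})^r\ge\operatorname{tr}(A^rB^r)$.

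(F3) (Jensen) $\operatorname{Av}\log|h(e^{i\varphi})|\ge\log|h(0)|$ for every polynomial $h$.

(F4) Let $r\in(0,1)\cup(1,2)$ and $\kappa_r=\pi/(r\sin\pi r)$. For $\zeta\in\mathbb C$, with the principal power,
$$\int_0^\infty\big(\log|1+s\zeta|-\lfloor r\rfloor\,s\operatorname{Re}\zeta\big)\frac{ds}{s^{r+1}}=\kappa_r\operatorname{Re}\zeta^r.$$
The integral of the absolute value is at most $C_r|\zeta|^r$.

**Definition 1.** A linear transformation $L:S^n\to S^n$

(1) is *strongly monotone* if $\langle L(X),X\rangle>0$ whenever $X\ne0$;

(2) has the *GUS-property* if each SDLCP$(L,Q)$ has exactly one solution;

(3) has the *$P_2$-property* if, for $X,Y\succeq0$, the product $(X-Y)L(X-Y)(X+Y)$ is negative semidefinite only when $X=Y$.

In (3), negative semidefiniteness refers to the quadratic form, and the product need not be symmetric. This is the usage in Example 2 of Parthasarathy et al. (2002). Testing only symmetric products gives a weaker property, which we call the *symmetric version*. Our positive results give the stronger property, and our counterexamples violate both.

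**Definition 2.** For $1<p<\infty$ put
$$c_p=\max\{|\cos(\pi/p)|,\ 2-p\}.$$
We say that $L$ has the *angle property* if for each nonzero $X\in S^n$ there is a $p\in(1,\infty)$, which may depend on $X$, such that
$$\langle L(X),X^{[p-1]}\rangle>c_p\,\|X\|_p^{p-1}\|L(X)\|_p.\tag{1}$$

The left side of (1), divided by $\|X\|_p^{p-1}\|L(X)\|_p$, is the cosine of the angle from $X$ to $L(X)$ in the $p$-norm. Since $c_2=0$, strong monotonicity is the case in which $p=2$ for every $X$.

**Theorem 1** (Gowda and Song 2000). *The $P_2$-property implies the GUS-property.*

**Theorem 2** (Heinävaara 2025, Theorem 1.3). *For every complex square matrix $T$ there is a positive Borel measure $\mu$ on $\mathbb C\setminus\{0\}$ such that*
$$\int f(\zeta_\varphi)\,d\mu(\zeta)=\int_0^1\operatorname{tr}f(tT_\varphi)\,\frac{1-t}{t}\,dt$$
*for all real $\varphi$ and all measurable $f:\mathbb R\to\mathbb R$ with $f(0)=0$ and $f(x)/x$ locally integrable.*

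Here $\mu$ is the tracial joint spectral measure of the real and imaginary parts of $T$.

## 2. Main results

We first check that every exponent other than 2 covers transformations that are not monotone.

**Example 1.** Fix $p\ne2$ and $\delta>0$ with $(1-\delta)/(1+\delta)>c_p$. Let $E_{11}=\operatorname{diag}(1,0,\dots,0)$ and
$$L(X)=X-\delta\langle E,X\rangle F,\qquad(E,F)=\begin{cases}(E_{11},\ n^{-1/p}I),&p>2,\\(n^{1/p-1}I,\ E_{11}),&p<2.\end{cases}$$
By Hölder's inequality, $\|L(X)-X\|_p\le\delta\|X\|_p$. Hence $\langle L(X),X^{[p-1]}\rangle\ge(1-\delta)\|X\|_p^p$ and $\|L(X)\|_p\le(1+\delta)\|X\|_p$, so (1) holds for all $X\ne0$. However, at $X=E/\|E\|_2+F/\|F\|_2$,
$$\frac{\langle L(X),X\rangle}{\|X\|_2^2}\le1-\frac\delta2\,n^{|1/2-1/p|},$$
and the right side tends to $-\infty$ as $n\to\infty$.

**Theorem 3.** *Every linear transformation $L:S^n\to S^n$ with the angle property has the $P_2$-property and the GUS-property.*

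The proof rests on two matrix inequalities.

**Proposition 1.** *Let $T$ be a nilpotent complex matrix. Then*
$$\|\operatorname{Re}T\|_q\ge\cos\frac{\pi}{2q}\,\|T\|_q\quad(1<q\le2),\qquad\|\operatorname{Re}T\|_q\le\cos\frac{\pi}{2q}\,\|T\|_q\quad(2\le q<\infty).$$

**Proof.** First let $q\in(1,2)\cup(2,4)$. Put $\kappa=\kappa_{q/2}$, which is positive for $q<2$ and negative for $q>2$. Let $\mu$ be the measure of Theorem 2. Taking $f(x)=|x|^k$ gives
$$k(k+1)\int|\zeta_\varphi|^k\,d\mu=\operatorname{tr}|T_\varphi|^k\qquad(k>0).\tag{2}$$
Thus every positive power of $|\zeta|$ is $\mu$-integrable. Using $k=2$ and $\varphi=0,\pi/2$, we also get $6\int\operatorname{Re}\zeta^2\,d\mu=\operatorname{Re}\operatorname{tr}T^2=0$. Let $\vartheta\in[0,\pi/2]$ be the angle between $\zeta$ and the real axis.

*Step 1.* We show that
$$\kappa\int|\zeta|^q\cos q\vartheta\,d\mu\ge0.\tag{3}$$
Fix $w\in\mathbb C\setminus\{0\}$ and $t>0$. Apply (F3) to $h(z)=\det\big((wI-tT)+z^2(wI-tT)^*\big)$, for which $h(0)=w^n$. Since $\operatorname{Av}\log|w_\varphi|=\log(|w|/2)$, this gives
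$$\operatorname{Av}\log|\det(I-tT_\varphi/w_\varphi)|\ge0.$$
The same mean value formula gives $\operatorname{Av}\log|1-\zeta_\varphi/w_\varphi|=\log|1-\zeta/w|$.

Use Theorem 2 with $f(x)=\log|1-x/w_\varphi|$ and average over $\varphi$. Because $f(x)\le|x/w_\varphi|^{1/2}$, the positive parts of both integrands are jointly integrable, and the integrations may be interchanged. Therefore $\int\log|1-\zeta/w|\,d\mu\ge0$.

Adding the cases $w=\pm i/\sqrt s$ yields $\int\log|1+s\zeta^2|\,d\mu\ge0$ for $s>0$. Now (3) follows from (F4) with $r=q/2$, since $\int\operatorname{Re}\zeta^2\,d\mu=0$ and $\operatorname{Re}(\zeta^2)^{q/2}=|\zeta|^q\cos q\vartheta$.

*Step 2.* We show that
$$\kappa\Big(q(q+1)\int|\zeta|^q\,d\mu-\|T\|_q^q\Big)\ge0.\tag{4}$$
Brouwer's theorem on the set $I\preceq Y\preceq I+T^*T$ provides a solution of $Y=I+T^*Y^{-1}T$. With $v=ie^{-i\varphi}$,
$$I+2iT_\varphi=I+vT-\bar vT^*=(I-\bar vT^*Y^{-1})\,Y\,(I+vY^{-1}T).$$
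Applying (F3) to the determinants of the two outer factors gives
$$\tfrac12\operatorname{Av}\log\det(I+4T_\varphi^2)\ge\log\det Y.$$

Let $y_1\ge y_2\ge\cdots$ be the eigenvalues of $Y$. Then $Y^{-1/2}T$ has singular values $\sqrt{y_i-1}$. The function
$$\chi(\sigma)=\tfrac12\operatorname{Av}\log(1+4\sigma^2\cos^2\varphi)=\log\frac{1+\sqrt{1+4\sigma^2}}2$$
satisfies the hypotheses of (F1), and $\chi(\sqrt{y(y-1)})=\log y$ for $y\ge1$. Writing $T=Y^{1/2}(Y^{-1/2}T)$, we obtain $\sum_i\chi(\sigma_i(T))\le\log\det Y$.

Combine the two bounds and replace $T$ by $\sqrt s\,T/2$. The result is
$$\operatorname{Av}\log\det(I+sT_\varphi^2)\ge\sum_i\operatorname{Av}\log\big(1+s\sigma_i(T)^2\cos^2\varphi\big)\qquad(s>0).$$
Moreover $\operatorname{Av}\operatorname{tr}T_\varphi^2=\|T\|_2^2\operatorname{Av}\cos^2\varphi$. Hence (F4) gives
$$\kappa\big(\operatorname{Av}\|T_\varphi\|_q^q-\|T\|_q^q\operatorname{Av}|\cos\varphi|^q\big)\ge0,$$
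which is (4) by (2).

*Step 3.* Put $\theta=\pi/(2q)$, $b=\cos^{q-1}\theta\,\sin\theta$ and $\psi(\vartheta)=\cos^q\vartheta-b\cos q\vartheta$. On $(0,\pi/2)$,
$$\psi'(\vartheta)=q\cos^{q-1}\vartheta\,\sin\vartheta\,\big(b\,g(\tan\vartheta)-1\big),$$
where
$$g(\tau)=\frac{\operatorname{Im}(1+i\tau)^q}{\tau}=q\int_0^1\operatorname{Re}(1+i\tau t)^{q-1}dt.$$
We have $b\,g(\tan\theta)=1$. The derivative $g'(\tau)=-q(q-1)\int_0^1t\operatorname{Im}(1+i\tau t)^{q-2}dt$ has the sign of $\kappa$. So $\kappa\psi$ is smallest at $\theta$, that is,
$$\kappa\big(\cos^q\vartheta-b\cos q\vartheta-\cos^q\theta\big)\ge0.$$
Multiply by $q(q+1)|\zeta|^q$ and integrate against $\mu$. By (2), (3) and (4),
$$\kappa\big(\|\operatorname{Re}T\|_q^q-\cos^q\theta\,\|T\|_q^q\big)\ge0.$$
By continuity in $q$, the proposition holds for $1<q\le4$.

*Step 4.* Suppose the proposition holds for some $q\ge2$. The matrix $T^2$ is nilpotent, and $4(\operatorname{Re}T)^2=2\operatorname{Re}(T^2)+TT^*+T^*T$. Therefore
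$$\|\operatorname{Re}T\|_{2q}^2\le\tfrac12\Big(\cos\frac\pi{2q}+1\Big)\|T\|_{2q}^2=\cos^2\frac\pi{4q}\,\|T\|_{2q}^2.$$
This doubling step, a form of Cotlar's classical argument, covers all $q>4$. $\square$

**Proposition 2.** *Let $A\succeq0$ and $B$ be complex matrices such that no eigenvalue of $AB$ has positive real part. Then, for $1<p<\infty$,*
$$\operatorname{Re}\operatorname{tr}(A^{p-1}B)\le c_p\,\|A\|_p^{p-1}\|B\|_p.\tag{5}$$

**Proof.** Compressing both matrices to the range of $A$ preserves the hypothesis and the left side of (5), and does not increase $\|B\|_p$. So we may take $A=\operatorname{diag}(a_i)$ with all $a_i>0$.

Next we make $AB$ nilpotent. Suppose $ABx=\lambda x$ with $x^*x=1$ and $\lambda\ne0$, and put $B'=B(I-xx^*)$. Then $AB'=AB-\lambda xx^*$ has the eigenvalues of $AB$, with one copy of $\lambda$ replaced by $0$. Also $\|B'\|_p\le\|B\|_p$, and
$$\operatorname{Re}\operatorname{tr}(A^{p-1}B')=\operatorname{Re}\operatorname{tr}(A^{p-1}B)-(\operatorname{Re}\lambda)\,x^*A^{p-2}x\ge\operatorname{Re}\operatorname{tr}(A^{p-1}B).$$
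After finitely many such steps $AB$ is nilpotent.

The case $B=0$ is trivial, so we normalize $\|A\|_p=\|B\|_p=1$. Put
$$r=p/2,\qquad c=|\cos(\pi/p)|,\qquad\beta=\operatorname{Re}\operatorname{tr}(A^{p-1}B).$$
We must show that $\beta\le c_p$. For $p=2$ we have $\beta=0$.

*Case 1: $p\ge4$.* By Hölder's inequality and Proposition 1,
$$\beta=\operatorname{tr}\big(A^{p-2}\operatorname{Re}(AB)\big)\le\|\operatorname{Re}(AB)\|_r\le c\,\|AB\|_r\le c.$$

*Case 2: $2<p<4$.* Choose $\zeta_i\in\mathbb C$ with $\operatorname{Re}\zeta_i=a_i\operatorname{Re}B_{ii}$ and $|\zeta_i|^2=a_i^2(BB^*)_{ii}$. For $s>0$, row $i$ of $I+sAB$ has length $|1+s\zeta_i|$. Since $\det(I+sAB)=1$, Hadamard's inequality gives $\sum_i\log|1+s\zeta_i|\ge0$. Since $\operatorname{tr}(AB)=0$, we have $\sum_i\operatorname{Re}\zeta_i=0$. So by (F4),
$$\kappa_r\sum_i\operatorname{Re}\zeta_i^r\ge0.\tag{6}$$

Let $y=y(s)=1+2cs+s^2$. Concavity of the logarithm gives
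$$\log|1+s\zeta|^2\le\frac{|1+s\zeta|^2}{y}-1+\log y,$$
with equality for all $s$ when $\zeta=e^{i\pi/p}$. Subtract $2s\operatorname{Re}\zeta$ and integrate against $s^{-r-1}ds$ to get
$$2\kappa_r\operatorname{Re}\zeta^r\le k_0-2k_1\operatorname{Re}\zeta+k_2|\zeta|^2.$$
The coefficients
$$k_0=\int_0^\infty\Big(\frac1y-1+\log y\Big)\frac{ds}{s^{r+1}},\qquad k_1=\int_0^\infty\Big(1-\frac1y\Big)\frac{ds}{s^r},\qquad k_2=\int_0^\infty\frac{s^{1-r}}y\,ds>0$$
are finite because $1<r<2$.

On the ray $\zeta=te^{i\pi/p}$ we have $\operatorname{Re}\zeta^r=0$. Thus $k_0-2k_1ct+k_2t^2$ is nonnegative for $t>0$ and vanishes at $t=1$. This forces $k_0=k_1c=k_2$, and so
$$2\kappa_r\operatorname{Re}\zeta^r\le k_2\Big(1-\frac2c\operatorname{Re}\zeta+|\zeta|^2\Big)\qquad(\zeta\in\mathbb C).$$
Take $\zeta=\zeta_i/a_i^2$, multiply by $a_i^p$, and sum over $i$. By (6) and Hölder's inequality,
$$\frac{2\beta}c\le\operatorname{tr}A^p+\operatorname{tr}(A^{p-2}BB^*)\le2.$$

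*Case 3: $1<p<2$.* Take a singular value decomposition $B=UDV^*$ with $D=\operatorname{diag}(d_j)$, and set
$$F=A^{1/2}UD^{1/2},\qquad G=A^{1/2}VD^{1/2},\qquad T=\begin{bmatrix}0&F\\-G^*&0\end{bmatrix}.$$
The matrix $FG^*=A^{1/2}BA^{1/2}$ is nilpotent, and hence so is $T$.

Let $\omega$ be a random variable that equals $d_j/a_i$ with probability $\frac12a_i^p(|U_{ij}|^2+|V_{ij}|^2)$. Its moments are
$$\mathbb E\,\omega^k=\tfrac12\operatorname{tr}\big(A^{p-k}(UD^kU^*+VD^kV^*)\big).$$
In particular $\mathbb E\,\omega^p=1$, so $\alpha=(\mathbb E\,\omega^r)^{1/r}$ lies in $[0,1]$.

By (F2), $\|T\|_p^p=\|F\|_p^p+\|G\|_p^p\ge2\alpha^r$. Also $\|\operatorname{Re}T\|_p^p=2^{1-p}\|F-G\|_p^p$. Proposition 1 therefore gives
$$\|F-G\|_p^2\ge4\alpha\cos^2\frac\pi{2p}=2(1-c)\alpha.$$
On the other hand, Hölder's inequality with $1/p=(1-r)/p+1/2$ gives
$$\|F-G\|_p^2\le\|A^{r-1}(F-G)\|_2^2=2\,\mathbb E\,\omega-2\beta.$$
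Finally, since $1=(p-1)/r+(2-p)/p$, the scalar Hölder inequality yields $\mathbb E\,\omega\le\alpha^{p-1}\le(p-1)\alpha+2-p$. Together these show that
$$\beta\le\mathbb E\,\omega-(1-c)\alpha\le(1-\alpha)(2-p)+\alpha c\le c_p.\qquad\square$$

**Proof of Theorem 3.** Let $X,Y\succeq0$, $Z=X-Y$ and $W\in S^n$, and suppose that $ZW(X+Y)$ is negative semidefinite. We claim that
$$\langle W,Z^{[p-1]}\rangle\le c_p\|Z\|_p^{p-1}\|W\|_p\qquad\text{for all }p\in(1,\infty).\tag{7}$$

Let $\lambda\ne0$ be an eigenvalue of $ZW$, with $u^*ZW=\lambda u^*$ and $u\ne0$. If $u^*(X+Y)u$ were zero, we would have $Xu=Yu=0$, hence $u^*Z=0$ and $\lambda=0$. So $u^*(X+Y)u>0$. Since
$$(\operatorname{Re}\lambda)\,u^*(X+Y)u=\operatorname{Re}\big(u^*ZW(X+Y)u\big)\le0,$$
we get $\operatorname{Re}\lambda\le0$.

Write $Z=|Z|O$, where $O$ is symmetric, orthogonal and commutes with $Z$. Proposition 2 with $A=|Z|$ and $B=OW$ gives (7).

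Now take $W=L(Z)$. If $Z\ne0$, then (7) contradicts the angle property. Hence $X=Y$, and $L$ has the $P_2$-property. The GUS-property follows from Theorem 1. $\square$

**Remark.** Parthasarathy et al. (2002) closed by asking whether $P_2$ forces strong monotonicity. For the symmetric version, a negative answer follows from the results of Gowda et al. (2003) on $X\mapsto AXA^T$. Example 1 and Theorem 3 give a negative answer for the stronger version as well.

The next theorem limits any further improvement, even when the same exponent is used for all $X$. Its proof combines the extremal functions of Gohberg and Krupnik (1968) with the passage to Toeplitz matrices used by Neuwirth and Ricard (2011).

**Theorem 4.** *Let $1<p<\infty$ and $c<|\cos(\pi/p)|$. There are an $n$ and a linear $L:S^n\to S^n$ such that*
$$\langle L(X),X^{[p-1]}\rangle>c\,\|X\|_p^{p-1}\|L(X)\|_p\qquad\text{for all }X\ne0,\tag{8}$$
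*while $L$ has neither the GUS-property nor the symmetric version of the $P_2$-property. Consequently, among constants independent of $n$, the constant $c_p$ in (1) is best possible for $1<p\le3/2$ and for $p\ge2$. For $3/2<p<2$ it is at most $4/3$ times the best one.*

**Proof.** Let $\theta=\arccos|\cos(\pi/p)|$, and choose $\delta>0$ with $\cos\theta-\delta>c+|c|\delta$.

*Step 1: functions.* For $0<\gamma<1/p$, the function $f(z)=((1+z)/(1-z))^\gamma$ belongs to the Hardy space $H^p$, and $f(0)=1$. On the unit circle $\bar f=e^{-i\pi\gamma\operatorname{sgn}\operatorname{Im}z}f$. As $\gamma\uparrow1/p$, we have $\|f\|_{L^p}\to\infty$.

If $p\ge2$, put $g=\bar f-1$ and $\varepsilon=-\operatorname{sgn}\operatorname{Im}z$. If $p<2$, put $g=1-\bar f$ and $\varepsilon=\operatorname{sgn}\operatorname{Im}z$. In both cases set $\varepsilon(\pm1)=1$. For $\gamma$ close to $1/p$,
$$\|g-e^{i\theta\varepsilon}f\|_{L^p}<\delta\|f\|_{L^p}.$$
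This inequality persists when $f$ and $g$ are replaced by Fejér means of high order. We may thus assume that $f$ is a polynomial in $z$, and that $g$ is a polynomial in $\bar z$ without constant term.

*Step 2: matrices.* Let $N$ be the nilpotent upper shift of order $m$, and let $K$ be the cyclic shift that differs from $N$ in one entry. Put $B=f(N)$, and obtain $C$ from $g$ by substituting $N^T$ for $\bar z$. Then $B$ is upper triangular and $C$ is strictly lower triangular.

The differences $B-f(K)$ and $C-g(K)$ have rank and operator norm bounded independently of $m$. The matrix $K$ is unitary, and its eigenvalues are the $m$th roots of unity. Let $\Sigma=\varepsilon(K)$, a Hermitian involution commuting with $K$. Convergence of Riemann sums shows that, for large $m$,
$$\|C-e^{i\theta\Sigma/2}Be^{i\theta\Sigma/2}\|_p<\delta\|B\|_p.\tag{9}$$

For $t>1$ define
$$B'_{jk}=\frac{(B-C)_{jk}}{1+t^{2j-2k-1}},\qquad C'_{jk}=-t^{2j-2k-1}B'_{jk}.$$
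As $t\to\infty$, we have $(B',C')\to(B,C)$. So we may assume in (9) that $C=-D_1BD_2$ with positive diagonal matrices $D_1,D_2$. Set
$$Z=\begin{bmatrix}0&B\\B^*&0\end{bmatrix},\qquad D=\begin{bmatrix}D_1&0\\0&D_2\end{bmatrix},\qquad J=\begin{bmatrix}i\Sigma&0\\0&-i\Sigma\end{bmatrix}.$$

Regard these as real matrices of order $n=4m$, which multiplies all $p$-norms by $2^{1/p}$. Then $Z\in S^n$ is nonzero, $D$ is positive definite, $J^T=-J$ and $J^2=-I$. The matrix $R=\cos(\theta/2)I+\sin(\theta/2)J$ is orthogonal. With $W=-DZD$, inequality (9) becomes
$$\|W-RZR^T\|_p<\delta\|Z\|_p.$$

*Step 3: the transformation.* Define
$$L(X)=RXR^T+\frac{\langle Z^{[p-1]},X\rangle}{\|Z\|_p^p}\,(W-RZR^T).$$
Then $L(Z)=W$ and $\|L(X)-RXR^T\|_p\le\delta\|X\|_p$. Since $X$ commutes with $X^{[p-1]}$, we have $\langle JX-XJ,X^{[p-1]}\rangle=0$. Hence
$$\langle RXR^T,X^{[p-1]}\rangle=\cos^2\tfrac\theta2\,\|X\|_p^p+\sin^2\tfrac\theta2\,\langle JXJ^T,X^{[p-1]}\rangle\ge\cos\theta\,\|X\|_p^p.$$
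So the left side of (8) is at least $(\cos\theta-\delta)\|X\|_p^p$. The right side is at most $(c+|c|\delta)\|X\|_p^p$, and (8) follows.

Write $D^{1/2}ZD^{1/2}=Z_1-Z_2$ with $Z_1,Z_2\succeq0$ and $Z_1Z_2=0$. Put
$$X_i=D^{-1/2}Z_iD^{-1/2},\qquad Y_1=D^{1/2}Z_2D^{1/2},\qquad Y_2=D^{1/2}Z_1D^{1/2}.$$
Then $X_iY_i=0$, $X_1-X_2=Z$ and $Y_1-Y_2=L(Z)$. Thus $X_1$ and $X_2$ are distinct solutions of SDLCP$(L,Y_1-L(X_1))$. Moreover
$$Z\,L(Z)\,(X_1+X_2)=-D^{-1/2}(Z_1+Z_2)^3D^{-1/2}$$
is symmetric and negative semidefinite. Both properties therefore fail.

*Step 4: comparison with $c_p$.* For $p\ge2$ we have $c_p=\cos(\pi/p)$.

The function $d(p)=-\cos(\pi/p)-(2-p)$ vanishes at $p=1$ and $p=3/2$. Its derivative is $1-x^2\sin x/\pi$, where $x=\pi/p$. Since $x^2\sin x$ is log-concave on $(0,\pi)$, the set where $d'<0$ is an interval, and this interval contains $3/2$. Hence $d\ge0$ on $[1,3/2]$, so $c_p=|\cos(\pi/p)|$ for $1<p\le3/2$.

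For $3/2<p<2$, the bound $\sin x\ge3x/\pi$ on $[0,\pi/6]$ gives
$$|\cos(\pi/p)|=\sin\frac{\pi(2-p)}{2p}\ge\frac34(2-p).\qquad\square$$

A uniform margin in (1) controls the dependence of the solution on $Q$. For $p=2$ the following is the usual estimate for strongly monotone problems.

**Corollary 1.** *Suppose that, for a fixed $p\in(1,\infty)$ and some $\eta>0$, the linear transformation $L$ satisfies*
$$\langle L(X),X^{[p-1]}\rangle\ge c_p\|X\|_p^{p-1}\|L(X)\|_p+\eta\|X\|_p^p\qquad(X\in S^n).$$
*Then the unique solutions $X_i$ of SDLCP$(L,Q_i)$, $i=1,2$, satisfy*
$$\|X_1-X_2\|_p\le\frac{1+c_p}{\eta}\,\|Q_1-Q_2\|_p.$$

**Proof.** Existence and uniqueness come from Theorem 3. Put $Y_i=L(X_i)+Q_i$, $Z=X_1-X_2$ and $W=Y_1-Y_2$. Complementarity gives $X_iY_i=Y_iX_i=0$, so
$$ZW(X_1+X_2)=-X_1Y_2X_1-X_2Y_1X_2\preceq0.$$
Hence (7) holds. Since $L(Z)=W-(Q_1-Q_2)$, it follows that
$$\langle L(Z),Z^{[p-1]}\rangle\le\|Z\|_p^{p-1}\big(c_p\|L(Z)\|_p+(1+c_p)\|Q_1-Q_2\|_p\big).$$
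Comparing this with the hypothesis at $X=Z$ proves the estimate. $\square$

To sum up, strong monotonicity is the case $p=2$ of a family of angle conditions, each of which gives the $P_2$- and GUS-properties, and the exponent may vary with $X$. The dimension-free threshold for the cosine is exactly $|\cos(\pi/p)|$ when $1<p\le3/2$ or $p\ge2$. We have not determined it for $3/2<p<2$, where it lies between $|\cos(\pi/p)|$ and $c_p$. Is it equal to $|\cos(\pi/p)|$ there too?
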